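# EXACT GLOBAL SOLUTION OF INDEFINITE QUADRATIC PROGRAMS FOR STABLE INPUT-CONSTRAINED OPTIMAL CONTROL IN SMOOTHED LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indefinite quadratic program (QP) with optimal control structure can be convexified and solved by a Riccati-type recursion once a suitable optimal active set is known. Finding such an active set is NP-hard, even with one state and one control. We show that a small random perturbation removes this difficulty. We consider contractive linear time-varying dynamics, fixed state and control dimensions, box constraints on the controls, and uniformly bounded stage Hessians of arbitrary inertia. The linear cost coefficients of the controls are independent random variables with bounded densities. First, the expected number of globally optimal active sets, counted over an invariant ball of initial states, is bounded independently of the horizon length. The bound is polynomial in the density bound and in the time constant of the system. Second, a Riccati recursion with pruning computes an exact global solution for all these initial states in an expected number of arithmetic operations that is linear in the horizon length. No convexity, second order sufficiency, or growth condition is assumed. Examples show that the horizon-independent bound fails without the perturbation and without stability.

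**Key words.** indefinite quadratic programming, optimal control, explicit model predictive control, smoothed analysis, global optimization

**AMS subject classifications.** 90C20, 90C26, 90C31, 49M37, 68Q87

## 1. Introduction

Model predictive control (MPC) relies on the fast solution of quadratic programs with a stagewise structure. Without inequality constraints, the Riccati recursion solves such a QP with an effort that is linear in the horizon length $N$. Much of numerical optimal control aims at retaining this scaling for harder problems. Indefinite costs are an important case. They occur in exact-Hessian sequential quadratic programming, in economic MPC, and in continuous formulations of problems with binary controls.

Verschueren, Zanon, Quirynen, and Diehl [18] showed how to remove the indefiniteness when the active set is known and the corresponding reduced Hessian is positive definite. Their procedure transfers quadratic cost between stages and returns a strictly convex QP with the same sparsity in $O(N)$ operations. The guarantee concerns the local solution belonging to the given active set. When the reduced Hessian is indefinite, they use a heuristic regularization that changes the solution. This leaves the question of whether the indefinite QP itself can be solved, exactly and globally, with an effort that is linear in $N$.

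In the worst case it cannot, unless P = NP (see section 6). Sparsity alone helps little: Del Pia and Khajavirad [7] solve box-constrained QPs on forests in quadratic time, but prove strong NP-hardness at treewidth two. For dynamic programming, the obstacle is the number of active sets that are optimal for some initial state. The same number governs the size of an explicit MPC law [2], and it can be exponential in $N$.

Bounds that do not depend on $N$ are known in special situations. In time-invariant, strictly convex regulation problems, the constraints become inactive after finitely many stages, and the family of optimal active sets stops growing [5, 10, 11]. This argument does not apply when constraints keep switching along the whole horizon. For convex QPs with indicator variables, Bhathena et al. [3] obtain an exact linear-time dynamic program under a margin condition and structural assumptions on a positive definite Hessian. Fattahi and Gómez [8] construct polynomial-size convex formulations of banded problems with indicators that are exact with a prescribed probability. Results on the decay of sensitivity [12, 16] allow indefinite Hessians, but assume uniform second order sufficient conditions and concern one local solution.

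We adopt the viewpoint of smoothed analysis [17], in the bounded-density model of Beier and Vöcking [1]. All matrices may be chosen by an adversary. Only the linear cost coefficients of the controls are random, and they may be concentrated in short intervals around adversarial values. In discrete optimization, isolation arguments in this model give bounds that are polynomial in the number of variables [1, 4, 14]. Such a bound is not sufficient here, because a linear total effort requires a bounded effort per stage.

The main contribution of this paper is a bound of the latter kind. We assume contractive dynamics, box constraints on the controls, normalized data, and fixed stage dimensions. Let $\kappa\ge2$ bound both the densities and the time constant of the system. We prove the following.

(a) Every moment of the number of globally optimal active sets, over all initial states in the unit ball, is bounded by a polynomial in $\kappa$ that does not depend on $N$ (Theorem 4.5).

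(b) A deterministic recursion computes an exact global solution for all these initial states in an expected number of $N\cdot\mathrm{poly}(\kappa)$ arithmetic operations. The expected size of the resulting feedback law for the first control does not depend on $N$ (Theorem 5.2).

To our knowledge, (a) is new even for convex time-varying problems. The results include binary controls and quadratically softened state constraints, but not hard state constraints. It is the perturbed QP that is solved exactly. The degrees of the polynomials are large and grow with the state dimension, so the results concern complexity rather than practical running times.

The proof shows that the hypothesis of [18] appears by itself, in a quantitative form, on parts of the horizon. With high probability, every globally optimal trajectory passes through a block of stages on which its reduced Hessian is sufficiently positive definite. Such a block screens the later stages from the initial state. Two optimal trajectories that share their active set on the block therefore continue to share it afterward. We never need different trajectories to merge, since it suffices to count the ways in which they can cross the block. The idea that a random linear term makes global minimizers nondegenerate also appears in the theory of random Hamilton–Jacobi equations [9]. Here it is needed for all initial states at once and with polynomial constants.

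The paper is organized as follows. Section 2 states the problem. Section 3 bounds the number of active sets on a finite window. Section 4 removes the dependence on the window length, and section 5 presents the algorithm. Section 6 gives examples on the role of the assumptions, and section 7 concludes.

## 2. Problem formulation

We consider the following family of QPs, parametrized by the initial state $x$.

**Definition 2.1** (input-constrained QP with optimal control structure).

$$
\mathrm{QP}(x):\quad
\begin{aligned}
\text{minimize}\quad&\sum_{k=0}^{N-1}\left(\frac12\begin{bmatrix}x_k\\u_k\end{bmatrix}^{\top}\begin{bmatrix}Q_k&S_k^\top\\S_k&R_k\end{bmatrix}\begin{bmatrix}x_k\\u_k\end{bmatrix}+c_k^\top u_k\right)+\frac12x_N^\top Q_Nx_N\\
\text{subject to}\quad&x_0=x,\qquad x_{k+1}=A_kx_k+B_ku_k,\qquad u_k\in[0,1]^{n_u}.
\end{aligned}\tag{1}
$$

*Here $x_k\in\mathbb R^{n_x}$. The stage Hessians, denoted by $H_k$, and the matrix $Q_N$ are symmetric and may be indefinite.*

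Unmarked norms are Euclidean or spectral norms. Minimizers are always global.

**Assumption 2.2.** The matrices in (1) are deterministic and, for some $\rho\in[0,1)$, satisfy

$$\|A_k\|\le\rho,\qquad \sqrt{n_u}\,\|B_k\|\le1-\rho,\qquad\|H_k\|\le1,\qquad\|Q_N\|\le1 .$$

The entries of $c=(c_0,\dots,c_{N-1})$ are independent random variables with densities bounded by $\phi$.

This assumption is in force in sections 2–5. We put

$$\tau:=\frac1{1-\rho},\qquad\kappa:=\max\{2,\phi,\tau\},\qquad X:=\{x\in\mathbb R^{n_x}:\|x\|\le1\}.$$

Every feasible trajectory that starts in $X$ stays in $X$. As an example of the random model, adding independent uniform noise on $[-\delta,\delta]$ to arbitrary coefficients gives $\phi=1/(2\delta)$.

*Remark* 2.3. The norm bounds are a normalization. A uniformly exponentially stable system is contractive in Lyapunov coordinates. Uniformly bounded data can then be rescaled, which changes $\phi$ by a factor independent of $N$. Linear state costs and affine terms in the dynamics only shift the distribution of $c$.

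A control component $u_i$ is made binary by adding $2u_i(1-u_i)$ to the cost and rescaling, since by (3) below the cost is then strictly concave in $u_i$. A soft constraint with penalty $\operatorname{dist}(a^\top x_k,[0,1])^2=\min_{s\in[0,1]}(a^\top x_k-s)^2$ is modeled by an additional control $s$, whose linear coefficient must be perturbed as well.

**Definition 2.4** (active sets). *The active set of $u\in[0,1]^n$ is the vector $\sigma\in\{0,1,*\}^n$ with $\sigma_i=u_i$ if $u_i\in\{0,1\}$ and $\sigma_i=*$ otherwise. Components with $\sigma_i=*$ are called free. The face of $\sigma$ is*

$$\mathcal F_\sigma:=\{v\in[0,1]^n: v_i=\sigma_i\text{ whenever }\sigma_i\ne *\}.$$

*We denote by $\mathcal A$ the set of active sets of all minimizers of $\mathrm{QP}(x)$, for all $x\in X$.*

The letter $C$ denotes constants that depend only on $n_x$, $n_u$, and the integers $p,q$ where these occur. Its value may change from line to line.

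### 2.1. Transfer of cost and the condensed Hessian

Let $J_x(u)$ be the objective of (1) as a function of the controls. Put $\overline Q_N:=Q_N$ and $\overline Q_k:=Q_k+A_k^\top\overline Q_{k+1}A_k$, so that $\|\overline Q_k\|\le\tau$. Transferring the cost $\frac12x_k^\top\overline Q_kx_k$ between stages, as in [18], gives

$$J_x(u)=\tfrac12x^\top\overline Q_0x+\sum_{k=0}^{N-1}\left(\tfrac12u_k^\top M_{kk}u_k+u_k^\top L_kx_k+c_k^\top u_k\right),\tag{2}$$

where $M_{kk}:=R_k+B_k^\top\overline Q_{k+1}B_k$ and $L_k:=S_k+B_k^\top\overline Q_{k+1}A_k$. Both matrices have norm at most 2.

Let $\Phi_{j,k}:=A_{j-1}\cdots A_k$, with $\Phi_{k,k}$ the identity. The Hessian $M$ of $J_x$ has the diagonal blocks $M_{kk}$ and, for $j>k$, the blocks $M_{jk}=L_j\Phi_{j,k+1}B_k$. Hence

$$\|M_{kk}\|\le2,\qquad\|M_{jk}\|\le2(1-\rho)\rho^{|j-k|-1}\quad(j\neq k),\qquad\|M\|\le6.\tag{3}$$

The last bound follows by summing the norms in a block row.

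The *reduced Hessian* $M_\sigma$ is the principal submatrix of $M$ on the free components of $\sigma$. An empty matrix counts as satisfying every lower bound on its eigenvalues.

We will use the following observation repeatedly. Suppose that $v$ minimizes, over a unit cube, a quadratic $f$ whose Hessian is a principal submatrix of $M$. If $y$ is supported on the free components of $v$, the first order term vanishes, so

$$f(v+y)-f(v)=\tfrac12y^\top My\le3\|y\|^2.\tag{4}$$

If $y$ has only one nonzero component, the bound improves to $\|y\|^2$.

### 2.2. Window problems

A *window* is a set of consecutive stages $I=[a,b)\subseteq[0,N)$. Let $I^+:=[b,N)$, and split $u=(u^-,v,w)$ into the controls before, in, and after $I$. The variables $x$, $u^-$, and $w$ act on $v$ only through

$$\xi:=x_a\in X,\qquad\zeta(w):=\frac1{2\sqrt{n_u}\,\tau}\sum_{l\in I^+}\Phi_{l,b}^\top L_l^\top u_l\in X.$$

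To make this precise, let $F_I$ and $G_I$ have the block rows $F_{I,j}:=L_j\Phi_{j,a}$ and $G_{I,j}:=2\sqrt{n_u}\,\tau B_j^\top\Phi_{b,j+1}^\top$ for $j\in I$. They satisfy

$$\|F_{I,j}\|\le2\rho^{j-a},\qquad\|G_{I,j}\|\le2\rho^{b-1-j}.\tag{5}$$

With $M_I$ and $c_I$ the restrictions of $M$ and $c$ to $I$, define

$$J^I_{\xi,\zeta}(v):=\tfrac12v^\top M_Iv+(c_I+F_I\xi+G_I\zeta)^\top v .$$

Then (2) reads

$$J_x(u)=\gamma(x,u^-)+J^I_{\xi,\zeta(w)}(v)+\tfrac12w^\top M_{I^+}w+(c_{I^+}+F_{I^+}\Phi_{b,a}\xi)^\top w,\tag{6}$$

where $\gamma$ does not depend on $v$ or $w$.

**Definition 2.5** (window solutions). *A window solution on $I$ is a minimizer of $J^I_{\xi,\zeta}$ over the unit cube for some $(\xi,\zeta)\in X\times X$. The set of their active sets is denoted by $\mathcal L_I$.*

By (6), the restriction to $I$ of any minimizer of $\mathrm{QP}(x)$, $x\in X$, is a window solution. Moreover, $\mathcal L_I$ depends on $c$ only through $c_I$.

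## 3. Active sets on a finite window

In this section we bound $|\mathcal L_I|$ by a polynomial in the length of $I$. An *$\epsilon$-minimizer* is a feasible point whose value exceeds the minimum by at most $\epsilon$.

### 3.1. An isolation lemma

A random linear cost rarely leaves several components undecided at the same time. The following lemma is a continuous counterpart of the winner gap estimates in [1, 14].

**Definition 3.1** (cross). *Let $\mathcal S\subseteq\{1,\dots,n\}$ and $r\in(0,1]^{\mathcal S}$. An $(\mathcal S,r)$-cross consists of points $v$ and $v^i$, $i\in\mathcal S$, in $[0,1]^n$ such that*

$$v^i_{\mathcal S}-v_{\mathcal S}=t_ie_i,\qquad|t_i|\ge r_i .$$

*Here $e_i$ is a unit coordinate vector, and the components outside $\mathcal S$ are unrestricted. The cross is anchored if $v_{\mathcal S}\in\{0,1\}^{\mathcal S}$.*

**Lemma 3.2.** *Let $f$ be a fixed continuous function on $[0,1]^n$, and let $c\in\mathbb R^n$ have independent entries with densities at most $\phi$. Fix $\epsilon>0$, a set $\mathcal S$ with $q$ elements, and $r\in(0,1]^{\mathcal S}$. The $\epsilon$-minimizers of $f(v)+c^\top v$ contain*

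(a) *an anchored $(\mathcal S,r)$-cross with probability at most $\prod_{i\in\mathcal S}(4\phi\epsilon/r_i)$;*

(b) *an $(\mathcal S,r)$-cross with probability at most $\prod_{i\in\mathcal S}(8q^2\phi\epsilon/r_i^2)$.*

*Proof.* Condition on the entries of $c$ outside $\mathcal S$, and put

$$g(z):=\min\Big\{f(v)+\sum_{i\notin\mathcal S}c_iv_i:\ v\in[0,1]^n,\ v_{\mathcal S}=z\Big\}.$$

This function is continuous and does not depend on $c_{\mathcal S}$. If $v$ is an $\epsilon$-minimizer, then $v_{\mathcal S}$ is an $\epsilon$-minimizer of $g(z)+c_{\mathcal S}^\top z$.

(a) Suppose first that $v_{\mathcal S}=0$, and let

$$\theta_i:=-\min_{t\in[r_i,1]}\frac{g(te_i)-g(0)}t .$$

Since $0$ is an $\epsilon$-minimizer, $g(te_i)+c_it\ge g(0)-\epsilon$ for all $t\in[0,1]$. Hence $c_i\ge\theta_i-\epsilon/r_i$. Since $t_ie_i$ is an $\epsilon$-minimizer, $g(t_ie_i)+c_it_i\le g(0)+\epsilon$. Hence $c_i\le\theta_i+\epsilon/r_i$. These conditions hold for all $i\in\mathcal S$ with probability at most $\prod_i(2\phi\epsilon/r_i)$. The other vertices are treated by reflection, and there are $2^q$ vertices in total.

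(b) Let $\bar g$ be the convex envelope of $g$ on $[0,1]^{\mathcal S}$. The function $\bar g(z)+c_{\mathcal S}^\top z$ is convex, lies below $g(z)+c_{\mathcal S}^\top z$, and has the same minimum. Its $\epsilon$-minimizers therefore contain the simplex spanned by $v_{\mathcal S}$ and the points $v^i_{\mathcal S}$.

This simplex contains an axis-parallel box with sides $2\delta_i$, where $\delta_i:=r_i/(2q)$. The box contains a grid cell $z+\prod_i[0,\delta_i]$ with $z_i\in\delta_i\mathbb Z$. For this cell,

$$|\bar g(z+\delta_ie_i)-\bar g(z)+c_i\delta_i|\le\epsilon\qquad\text{for all }i\in\mathcal S .$$

For a fixed cell, this has probability at most $\prod_i(2\phi\epsilon/\delta_i)$. The cube contains at most $\prod_i\delta_i^{-1}$ cells. ∎

### 3.2. A polynomial bound

To apply Lemma 3.2 to all window solutions at once, we discretize the boundary data.

**Lemma 3.3.** *For every $\epsilon\in(0,1]$ there is a deterministic set $\Theta_\epsilon\subset X\times X$ with $|\Theta_\epsilon|\le C(\kappa/\epsilon)^{2n_x}$ and the following property. To every $(\xi,\zeta)\in X\times X$ one can assign $(\xi',\zeta')\in\Theta_\epsilon$ such that, for all $e\ge0$, every $e$-minimizer of $J^I_{\xi,\zeta}$ is an $(e+\epsilon)$-minimizer of $J^I_{\xi',\zeta'}$.*

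*Proof.* By (5), both $\|F_Iz\|_1$ and $\|G_Iz\|_1$ are at most $2\sqrt{n_u}\,\tau\|z\|$. Let $h:=\epsilon/(8\sqrt{n_u}\,\tau)$. The ball $X$ has an $h$-net with at most $(3/h)^{n_x}$ points. Take for $\Theta_\epsilon$ the product of two such nets, and assign nearest points. The two objectives then differ by at most $\epsilon/2$ on the cube. ∎

We also use the Sauer–Shelah lemma [15]. A family of subsets of an $n$-element set *shatters* $\mathcal S$ if every subset of $\mathcal S$ is the intersection of $\mathcal S$ with a member of the family. A family that shatters no set of size $q$ has at most $\sum_{j<q}\binom nj\le(n+1)^q$ members.

**Proposition 3.4.** *Let $I$ have at most $\ell$ stages, where $\ell\ge\kappa$. Then, for every integer $p\ge1$,*

$$\mathbb E|\mathcal L_I|^p\le C\ell^{42n_xp^2}.$$

*Proof.* Let $n\le n_u\ell$ be the number of control components in $I$, let $q:=14n_xp$, and let $r\in(0,1]$. Group the window solutions by the point of $\Theta_{r^2}$ assigned to their boundary data.

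Suppose that the sets $\{i:v_i=0\}$ of one group shatter a set $\mathcal S$ of size $q$. The group then contains a point $v$ with $v_{\mathcal S}=0$. For each $i\in\mathcal S$ it also contains a point $v^i$ that vanishes on $\mathcal S\setminus\{i\}$ and has $v^i_i>0$. If $v_i^i<r$, this component is free, and we raise it to $r$. By the one-component form of (4), this increases the objective that $v^i$ minimizes by at most $r^2$.

We obtain an anchored cross, with all $r_i=r$, among the $2r^2$-minimizers at the net point. The same happens if the sets $\{i:v_i=1\}$ shatter $\mathcal S$. By Lemma 3.2(a), the probability that either occurs for some group and some $\mathcal S$ is at most $|\Theta_{r^2}|(8n\phi r)^q$. Otherwise the Sauer–Shelah lemma gives $|\mathcal L_I|\le|\Theta_{r^2}|(n+1)^{2q}$.

Choosing $r=\ell^{-3}2^{-j}$ and using $\phi\le\kappa\le\ell$, we get

$$\mathbb P\left(|\mathcal L_I|>C\ell^{14n_x+2q}\,2^{4n_xj}\right)\le C\ell^{14n_x-q}\,2^{(4n_x-q)j},\qquad j=0,1,\dots$$

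We have $q\ge14n_x$ and $q>4n_x(p+1)$. Summing over $j$ therefore yields $\mathbb E|\mathcal L_I|^p\le C\ell^{(14n_x+2q)p}\le C\ell^{42n_xp^2}$. ∎

## 4. A bound that is independent of the horizon

Throughout this section, $T$ is an integer with

$$T\ge(10\kappa)^8,\qquad\text{and}\qquad\mu:=T^{-3/2}.\tag{7}$$

A *block* is a window of $T$ stages. An active set $\pi$ on a block is *uniformly convex* if all eigenvalues of $M_\pi$ are at least $\mu$.

The exponent in $\mu$ serves two purposes. Because $\mu\ll T^{-1}$, uniform convexity is likely (section 4.1). Because $\mu\gg T^{-2}$, it makes sensitivities decay within one block (section 4.2).

### 4.1. Revealing convexity along optimal trajectories

**Lemma 4.1.** *Let $I$ consist of $2q$ consecutive blocks. With probability at least $1-CT^{16n_x-q/4}$, every window solution on $I$ has a uniformly convex active set on at least one of these blocks.*

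*Proof.* Let $v$ be a window solution without this property. Put $s:=T^{-3}$ and $n:=2qn_uT$. Call a block *tight* if it contains a free component of $v$ at distance at most $s$ from $\{0,1\}$. At least $q$ blocks are tight, or at least $q$ are not.

*Case 1: $q$ blocks are tight.* Let $\mathcal S$ contain one such component from each of them. Move all these components to their nearest bounds. From the resulting point, form $q$ further points by moving one component of $\mathcal S$ a distance $s$ into the cube. This gives an anchored cross with all $r_i=s$.

By (4), its points are $3qs^2$-minimizers. They are therefore $4qs^2$-minimizers at a point of $\Theta_{s^2}$. By Lemma 3.2(a), this case occurs with probability at most

$$|\Theta_{s^2}|\,(16qn\phi s)^q\le CT^{14n_x-q}.$$

*Case 2: $q$ blocks are not tight.* In the $j$th of these blocks, choose a vector $y^j$ supported on the free components of $v$, with $\|y^j\|=s$ and $(y^j)^\top My^j<\mu s^2$. The point $v+y^j$ is feasible because the block is not tight. By (4), the points $v,v+y^1,\dots,v+y^q$ are $2\mu s^2$-minimizers at a common point of $\Theta_{\mu s^2}$.

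The vectors $y^j$ may be spread over many components, so we count crosses with weights. Let

$$\mathcal D:=\{s2^{-l}:\ l=0,1,\dots,\ \ 2^l\le2\sqrt{2n_uT}\},\qquad|\mathcal D|\le C\log T.$$

For a fixed net point, let $E(\mathcal S,r)$ be the event that its $2\mu s^2$-minimizers contain an $(\mathcal S,r)$-cross, and define

$$Z:=\sum_{|\mathcal S|=q}\ \sum_{r\in\mathcal D^{\mathcal S}}\mathbf 1_{E(\mathcal S,r)}\prod_{i\in\mathcal S}r_i^2 .$$

By Lemma 3.2(b),

$$\mathbb EZ\le(16q^2n|\mathcal D|\phi\mu s^2)^q.\tag{8}$$

The components of $y^j$ with $|y_i^j|<s/\sqrt{2n_uT}$ contribute at most $s^2/2$ to $\|y^j\|^2$. For each remaining component, round $|y^j_i|$ down to the nearest $r_i\in\mathcal D$. Since $r_i\ge|y_i^j|/2$, these numbers satisfy $\sum_ir_i^2\ge s^2/8$ in each of the $q$ blocks.

The supports of the $y^j$ are disjoint. Hence, for every choice $\mathcal S$ of one remaining component per block, the points $v,v+y^1,\dots,v+y^q$ form an $(\mathcal S,r)$-cross. It follows that $Z\ge(s^2/8)^q$ at their net point.

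By (8) and Markov's inequality, this has probability at most $C(\phi T^{-1/2}\log T)^q$ for a fixed net point. Since $\phi\le T^{1/8}$, this is at most $CT^{-q/4}$. Finally, $|\Theta_{\mu s^2}|\le CT^{16n_x}$. ∎

### 4.2. A uniformly convex block screens the initial state

The next lemma is deterministic. Its proof uses the exponential weights of Combes and Thomas [6]. Related decay estimates in optimal control can be found in [12, 16]. We put

$$\epsilon_T:=\sqrt{n_u}\,T^2\exp(-T^{1/8}).$$

**Lemma 4.2.** *Let $\pi$ be a uniformly convex active set on a block $W=[a,b)$. There is a continuous function $\Psi_\pi(w)=f_\pi(w)+c_{W^+}^\top w$, where $f_\pi$ depends on $c$ only through $c_W$, with the following property. For every $x\in X$ and all feasible $u^-$, there is a number $\gamma'$ such that*

$$\Big|\min_{v\in\mathcal F_\pi}J_x(u^-,v,w)-\gamma'-\Psi_\pi(w)\Big|\le\epsilon_T\qquad\text{for all feasible }w.\tag{9}$$

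*Proof.* For $\xi,\zeta\in X$, let $v(\xi,\zeta)$ be the unique minimizer of $J^W_{\xi,\zeta}$ over $\mathcal F_\pi$, and let $\omega(\xi,\zeta)$ be its value. The vector $y:=v(\xi,\zeta)-v(0,\zeta)$ is supported on the free components of $\pi$. Since $\mathcal F_\pi$ is a box, the optimality conditions hold componentwise. Adding those of the two problems gives

$$y_i\,(M_Wy+F_W\xi)_i\le0\qquad\text{for all }i.\tag{10}$$

Let $\alpha:=T^{-7/8}$. By (7), $\alpha\le1/(4\tau)$, so $e^\alpha\le1+1/(2\tau)\le3/2$ and $\beta:=\rho e^\alpha\le1-1/(2\tau)$. Let $D$ be the diagonal matrix that multiplies stage $j$ by $e^{\alpha(j-a)}$, and put $z:=Dy$. Multiplying (10) by $D_{ii}^2$ and summing gives

$$z^\top DM_WD^{-1}z\le\|z\|\,\|DF_W\xi\|.\tag{11}$$

The symmetric part of $DM_WD^{-1}$ has the blocks $M_{jk}\cosh(\alpha(j-k))$. We use (3) and the inequality $\cosh t-1\le t^2e^t/2$ for $t\ge0$. They show that its distance from $M_W$ is at most

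$$4(1-\rho)\sum_{l\ge1}\rho^{l-1}(\cosh\alpha l-1)\le\frac{3\alpha^2}\tau\sum_{l\ge1}l^2\beta^{l-1}\le48\alpha^2\tau^2\le\frac\mu2 .$$

Here we used $\sum_ll^2\beta^{l-1}\le2(1-\beta)^{-3}$ and $\tau^2\le T^{1/4}/100$. The left-hand side of (11) is therefore at least $\mu\|z\|^2/2$. By (5),

$$\|DF_W\xi\|\le4\tau,\qquad\|D^{-1}G_W\zeta'\|\le4\tau e^{-\alpha(T-1)}\quad\text{for all }\zeta'\in X.$$

Hence $\|z\|\le8\tau/\mu$, and

$$|y^\top G_W\zeta'|\le48\tau^2T^{3/2}\exp(-T^{1/8})\le\epsilon_T/2 .$$

By Danskin's theorem, $t\mapsto\omega(\xi,t\zeta)$ has the derivative $(G_W\zeta)^\top v(\xi,t\zeta)$. Integrating over $t\in[0,1]$, we obtain

$$|\omega(\xi,\zeta)-\omega(\xi,0)-\omega(0,\zeta)+\omega(0,0)|\le\epsilon_T/2.\tag{12}$$

The direct coupling between $\xi$ and $w$ in (6) is also small:

$$|(F_{W^+}\Phi_{b,a}\xi)^\top w|\le2\sqrt{n_u}\,\tau\rho^T\le\epsilon_T/2.\tag{13}$$

Now (9) follows from (6), (12), and (13), with

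$$f_\pi(w):=\omega(0,\zeta(w))+\tfrac12w^\top M_{W^+}w,\qquad\gamma':=\gamma(x,u^-)+\omega(\xi,0)-\omega(0,0).\qquad∎$$

### 4.3. The number of optimal active sets

We call an active set $\sigma$ on the whole horizon *regular* if $M_\sigma\succ0$. In that case $J_x$ has a unique minimizer $u^\sigma(x)$ on the affine hull of $\mathcal F_\sigma$. This minimizer is affine in $x$, and its value $V^\sigma(x)$ is quadratic in $x$. We define

$$X_\sigma:=\{x\in X:\ 0<u^\sigma_i(x)<1\text{ for all free components }i\text{ of }\sigma\},$$

and denote the closure of this set by $\overline X_\sigma$.

**Definition 4.3** (depth). *The depth $\Delta$ is the least integer $\ell\ge0$ with the following two properties.*

(i) *Two members of $\mathcal A$ that agree on the stages before $\ell$ are equal.*

(ii) *If $\sigma\in\mathcal A$ is regular and $i$ is a free component of $\sigma$ at a stage $k\ge\ell$, then $0<u_i^\sigma(x)<1$ on $\overline X_\sigma$.*

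Clearly $\Delta\le N$. Property (i) will bound the number of active sets. Property (ii) will bound the number of inequalities needed to describe each $X_\sigma$.

We call $\ell$ *bad* if there is a component $i$ at a stage in $[\ell,2\ell)$ for which one of the following holds.

- (B1) Two members of $\mathcal A$ agree on the stages before $\ell$ but differ at $i$.
- (B2) The component $i$ is free in a regular $\sigma\in\mathcal A$, and $u^\sigma_i(x')\in\{0,1\}$ for some $x'\in\overline X_\sigma$.

If none of $\ell,2\ell,4\ell,\dots$ is bad, then $\Delta\le\ell$.

**Lemma 4.4.** *Let $T$ satisfy (7), and let $\ell=2qT$. Then $\ell$ is bad with probability at most $CT^{16n_x-q/4}$.*

*Proof.* We may assume $\ell<N$, since otherwise $\ell$ is not bad. We may also assume $\epsilon_T\le1$, since otherwise $T$ is bounded in terms of $n_u$ and the claim follows by enlarging $C$. Divide $[0,\ell)$ into $2q$ blocks. Suppose that the conclusion of Lemma 4.1 holds and that $\ell$ is bad.

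We choose two feasible control sequences $u$ and $u'$, with initial states $x,x'\in X$, such that $u$ minimizes $\mathrm{QP}(x)$, $u'_i\in\{0,1\}$, and $u_i\ne u'_i$.

- In case (B1), take minimizers with the two given active sets, suitably ordered.
- In case (B2), take a minimizer $u$ with active set $\sigma$, and put $u':=u^\sigma(x')$.

The active set of $u$ is uniformly convex on some block $W\subseteq[0,\ell)$. Denote its restriction to $W$ by $\pi$, so that $\pi\in\mathcal L_W$. Write $u=(u^-,v,w)$ and $u'=(u'^-,v',w')$ with respect to $W$. In both cases $v,v'\in\mathcal F_\pi$, and the component $i$ lies in $W^+$.

Since $u$ is a minimizer, (9) shows that $w$ is a $2\epsilon_T$-minimizer of $\Psi_\pi$. Furthermore,

$$J_{x'}(u')\le\min_{\tilde v\in\mathcal F_\pi}J_{x'}(u'^-,\tilde v,w).$$

In case (B1) this holds because $u'$ is a minimizer. In case (B2) it holds because $u'$ minimizes $J_{x'}$ over $\mathcal F_\sigma$, which contains all the points on the right. By (9), $\Psi_\pi(w')\le\Psi_\pi(w)+2\epsilon_T$. Thus $w'$ is a $4\epsilon_T$-minimizer of $\Psi_\pi$.

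Let $r:=\sqrt{\epsilon_T}$. If $|w_i-w_i'|\ge r$, put $\hat w:=w$. Otherwise $w_i$ is free, and we obtain $\hat w$ by moving it to distance $r$ from the bound $w_i'$. By the one-component form of (4), $(u^-,v,\hat w)$ is an $\epsilon_T$-minimizer of $J_x$. By (9), $\hat w$ is then a $3\epsilon_T$-minimizer of $\Psi_\pi$. Hence $w'$ and $\hat w$ form an anchored $(\{i\},r)$-cross among the $4\epsilon_T$-minimizers of $\Psi_\pi$.

Now fix $W$ and condition on $c_W$. This determines $\mathcal L_W$ and all functions $f_\pi$, and does not change the distribution of $c_{W^+}$. By Lemma 3.2(a), the cross exists for given $\pi$ and $i$ with conditional probability at most $16\phi\sqrt{\epsilon_T}$. We sum over $W$, $\pi$, and $i$, and apply Proposition 3.4. The total probability is at most

$$\sum_W\mathbb E|\mathcal L_W|\cdot n_u\ell\cdot16\phi\sqrt{\epsilon_T}\le CT^{42n_x+3}\exp(-T^{1/8}/2)\le CT^{-q/4}.$$

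Adding the failure probability of Lemma 4.1 completes the proof. ∎

We can now prove the main result.

**Theorem 4.5** (horizon-independent complexity). *Consider QP (1) under Assumption 2.2. For every integer $p\ge1$ there is a constant $C$, depending only on $n_x$, $n_u$, and $p$, such that for every horizon length $N$,*

$$\mathbb E|\mathcal A|^p\le C\kappa^{336\,n_xp^2},\qquad\mathbb E\Delta^p\le C\kappa^{8p}.$$

*Proof.* Put $q:=800n_xp^2$, $T_j:=2^j\lceil(10\kappa)^8\rceil$, and $\ell_j:=2qT_j$ for $j\ge0$. If $\Delta>\ell_j$, then some $\ell_{j'}$ with $j'\ge j$ is bad. By Lemma 4.4,

$$\mathbb P(\Delta>\ell_j)\le CT_j^{16n_x-q/4}.\tag{14}$$

Consequently,

$$\mathbb E\Delta^p\le\ell_0^p+\sum_{j\ge0}\ell_{j+1}^p\,\mathbb P(\Delta>\ell_j)\le C\kappa^{8p}.$$

Let $I_j:=[0,\min\{\ell_j,N\})$. If $\Delta\le\ell_j$, restriction to $I_j$ maps $\mathcal A$ injectively into $\mathcal L_{I_j}$. The Cauchy–Schwarz inequality, Proposition 3.4, and (14) give

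$$
\begin{aligned}
\mathbb E|\mathcal A|^p&\le\mathbb E|\mathcal L_{I_0}|^p+\sum_{j\ge0}\left(\mathbb E|\mathcal L_{I_{j+1}}|^{2p}\right)^{1/2}\mathbb P(\Delta>\ell_j)^{1/2}\\
&\le CT_0^{42n_xp^2}+C\sum_{j\ge0}T_j^{84n_xp^2+8n_x-q/8}.
\end{aligned}
$$

The exponent in the last sum is at most $-8$, and $T_0\le C\kappa^8$. ∎

## 5. A Riccati recursion with pruning

We now turn Theorem 4.5 into an algorithm. Let $\mathcal A_k$ and $\Delta_k$ denote $\mathcal A$ and $\Delta$ for the tail problem that starts at stage $k$ from a state in $X$. Each tail problem satisfies Assumption 2.2. For $k=N$, there is only the empty active set, and $\Delta_N=0$.

As in the dynamic programming method of [10] for convex problems, we extend active sets backward by one stage at a time. For each retained $\sigma$, we store $V^\sigma$, the affine law $u_k^\sigma$ for its first control, and a pointer to its tail. We also store a list $\mathcal G^\sigma$ of affine functions such that

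$$X_\sigma=\{x\in X:\ g(x)>0\text{ for all }g\in\mathcal G^\sigma\}.\tag{15}$$

Let $l_k(x,u)$ denote the stage cost in (1).

---

**Algorithm 1.** Global Riccati recursion.

**Input:** the data of (1).

**Output:** lists $\mathcal R_0,\dots,\mathcal R_N$ of active sets with their stored data.

1. Let $\mathcal R_N$ contain the empty active set, with value $\frac12x^\top Q_Nx$ and no inequalities.
2. **For** $k=N-1,\dots,0$, perform steps 3–5.
3. *Extension.* For each $\sigma=(s,\sigma^+)$ with $s\in\{0,1,*\}^{n_u}$ and $\sigma^+\in\mathcal R_{k+1}$:
   - Form $l_k(x,u)+V^{\sigma^+}(A_kx+B_ku)$, and fix the components of $u$ that are active in $s$.
   - Discard $\sigma$ if the Hessian in the free components is not positive definite.
   - Otherwise call $\sigma$ a *candidate*, and minimize over the free components to obtain $u_k^\sigma(x)$ and $V^\sigma(x)$.
   - Let $\mathcal G^\sigma$ consist of the functions $u_{k,i}^\sigma(x)$ and $1-u^\sigma_{k,i}(x)$ for $i$ free in $s$, and $g(A_kx+B_ku_k^\sigma(x))$ for $g\in\mathcal G^{\sigma^+}$.
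4. *Pruning.* Put a candidate $\sigma$ into $\mathcal R_k$ if there is an $x\in X_\sigma$ such that $V^\sigma(x)\le V^{\sigma'}(x)$ for all candidates $\sigma'$ with $x\in X_{\sigma'}$.
5. *Reduction.* For each $\sigma\in\mathcal R_k$, delete from $\mathcal G^\sigma$ all functions that have no zero on $\overline X_\sigma$.

---

For a given $x\in X$, we select among the $\sigma\in\mathcal R_0$ with $x\in X_\sigma$ one with the smallest $V^\sigma(x)$. A forward simulation along the stored pointers then produces $u^\sigma(x)$.

**Lemma 5.1.** *For every realization of $c$, the list $\mathcal R_k$ consists exactly of the regular members of $\mathcal A_k$. For each of them, (15) holds with $|\mathcal G^\sigma|\le2n_u\Delta_k$. The selection above is possible for every $x\in X$ and yields a minimizer of $\mathrm{QP}(x)$.*

*Proof.* Every tail problem has a minimizer with a regular active set. Indeed, take a minimizer with the fewest free components. Its reduced Hessian is positive semidefinite. If it were singular, we could move along a null vector at constant cost until another bound became active.

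We proceed by backward induction. If $\sigma=(s,\sigma^+)\in\mathcal A_k$ is regular, then $\sigma^+\in\mathcal A_{k+1}$ by the principle of optimality and the invariance of $X$. Moreover, $\sigma^+$ is regular, because $M_{\sigma^+}$ is a principal submatrix of $M_\sigma$.

The matrix tested in step 3 is the Schur complement of $M_{\sigma^+}$ in $M_\sigma$. Hence all candidates are regular, and all regular members of $\mathcal A_k$ are candidates. Step 3 computes their laws and values by dynamic programming. It also preserves (15), since a feasible control keeps the state in $X$.

Each candidate with $x\in X_\sigma$ gives a feasible point with active set $\sigma$ and value $V^\sigma(x)$. For every $x\in X$, at least one candidate gives a minimizer. Step 4 therefore retains exactly the regular members of $\mathcal A_k$, and the selection rule is correct.

Step 5 preserves (15). To see this, suppose that $x\in X$ satisfies all retained inequalities but violates a deleted one. Join a point of $X_\sigma$ to $x$ by a segment. The retained functions are positive on this segment, so the first zero of a deleted function lies in $\overline X_\sigma$. This is a contradiction.

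Finally, the members of $\mathcal G^\sigma$ are functions $u_i^\sigma$ or $1-u_i^\sigma$, at most two for each free component $i$. By Definition 4.3(ii), only those from the first $\Delta_k$ stages of the tail problem can remain. ∎

We count arithmetic operations and comparisons on real numbers, as is customary for the Riccati recursion. We use the following result of Renegar [13, Theorem 1.1]. Consider a Boolean combination of sign conditions on $m$ real polynomials of degree at most 2 in $n_x$ variables. Whether it has a real solution can be decided with $(2m)^{O(n_x)}$ operations and evaluations of the Boolean function.

**Theorem 5.2** (smoothed linear time). *Consider QP (1) under Assumption 2.2. There are an absolute constant $K$ and a constant $C=C(n_x,n_u)$ such that the following hold.*

(a) *Algorithm 1 performs an expected number of at most $C\kappa^{Kn_x^3}N$ operations.*

(b) *The data stored with $\mathcal R_0$ define a globally optimal first control for every $x\in X$. Both their size and the largest number of operations needed to evaluate this control have expectation at most $C\kappa^{Kn_x}$, independently of $N$.*

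(c) *After this evaluation, an exact minimizer of $\mathrm{QP}(x)$ is obtained with at most $CN$ further operations.*

*Proof.* Put $Y_k:=|\mathcal A_k|(\Delta_k+1)$. By Theorem 4.5 and the Cauchy–Schwarz inequality,

$$\mathbb EY_k^p\le C\kappa^{672n_xp^2+8p}.\tag{16}$$

By Lemma 5.1, stage $k$ has at most $3^{n_u}|\mathcal A_{k+1}|$ candidates, each with at most $2n_u(\Delta_{k+1}+1)$ inequalities. Step 3 thus takes at most $CY_{k+1}$ operations.

Steps 4 and 5 consist of at most $CY_{k+1}$ tests. In step 5 the set $X_\sigma$ is nonempty, so $\overline X_\sigma$ is obtained by making the inequalities in (15) nonstrict. Each test is therefore of the form covered by Renegar's theorem, with at most $CY_{k+1}$ polynomials and a Boolean formula of comparable length. Stage $k$ consequently takes at most $CY_{k+1}^p$ operations, where $p=O(n_x)$. Summing (16) over $k$ proves (a).

Storing and scanning $\mathcal R_0$ costs at most $CY_0$, so (b) follows from (16) with $p=1$. The forward simulation evaluates one affine law per stage, which proves (c). ∎

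*Remark* 5.3. Theorem 4.5 can be read as a global convexification result. For each $\sigma\in\mathcal R_0$, the restriction of (1) to $\mathcal F_\sigma$ has a positive definite reduced Hessian, which is the situation treated by the cost transfer of [18]. For all $x\in X$ at once, the indefinite QP is thus the minimum of a family of strictly convex QPs with optimal control structure. The expected size of this family is bounded independently of $N$.

## 6. Examples

The first example shows that the perturbation cannot be omitted.

**Example 6.1.** Let $n_x=n_u=1$, $A_k=1/2$, and $B_k=2^{-k-1}a_k$, where $a_k>0$ and $\sum_ka_k\le1$. Take $Q_k=S_k=0$, $R_k=-1$, and $c_k=1/2$ for $k<N$, and take $Q_N=1$. The matrix bounds of Assumption 2.2 hold with $\rho=1/2$, and

$$J_x(u)=\frac12\sum_{k}u_k(1-u_k)+\frac{4^{-N}}2\Big(x+\sum_ka_ku_k\Big)^2 .$$

The minimum is zero if and only if $-x$ is a subset sum of the numbers $a_k$. Exact minimization is therefore NP-hard. For $a_k=2^{-k-1}$, every binary sequence is optimal for some $x\in X$, so $|\mathcal A|\ge2^N$. After independent uniform noise of any fixed width is added to the $c_k$, Theorem 4.5 bounds $\mathbb E|\mathcal A|$ by a constant.

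The second example shows that stability cannot be omitted either, and that the exponent of $\kappa$ must grow with $n_x$.

**Example 6.2.** Let $n_u=n_x$, let $A_k$ be $\rho$ times the identity, and let $B_k=0$ and $Q_N=0$. Take the stage cost $x_k^\top u_k+c_k^\top u_k$, where the entries of $c$ are independent and uniform on $[0,1]$. The optimal value of $u_{k,i}$ switches when the $i$th entry of $x$ crosses $-c_{k,i}/\rho^k$. These thresholds are almost surely distinct, and each lies in $(-n_x^{-1/2},0)$ with probability $\rho^kn_x^{-1/2}$. The cube $[-n_x^{-1/2},0]^{n_x}$ lies in $X$, so independence across $i$ gives

$$\mathbb E|\mathcal A|\ge\Big(n_x^{-1/2}\sum_{k<N}\rho^k\Big)^{n_x}.$$

For $1/2\le\rho<1$ and $N\ge\tau$, we have $\kappa=\tau$ and $\mathbb E|\mathcal A|\ge(\kappa/(2\sqrt{n_x}))^{n_x}$. For $p=1$, the exponent in the first bound of Theorem 4.5 is therefore optimal up to an absolute factor. For $\rho=1$, we get $\mathbb E|\mathcal A|\ge(N/\sqrt{n_x})^{n_x}$, which is unbounded in $N$.

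## 7. Conclusions

We studied indefinite QPs with contractive linear dynamics, box constraints on the controls, bounded data, and fixed stage dimensions. After a random perturbation of the linear control costs, the number of globally optimal active sets over a ball of initial states has moments that are bounded independently of the horizon. A Riccati recursion with pruning then solves the QP exactly and globally, with an expected number of arithmetic operations that is linear in the horizon length. Positive definiteness of reduced Hessians, which local convexification takes as an assumption, here follows from global optimality and the perturbation, on enough blocks of stages to limit the branching of active sets.

We have not optimized the exponents, and a practical method would need a cheaper pruning test. It remains open whether comparable linear-time bounds hold with hard state constraints or with nonlinear dynamics.

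## References

[1] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, *The explicit linear quadratic regulator for constrained systems*, Automatica, 38 (2002), pp. 3–20.

[3] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz, *Solving convex quadratic optimization with indicators over structured graphs*, preprint, arXiv:2603.02103, 2026.

[4] T. Brunsch and H. Röglin, *Improved smoothed analysis of multiobjective optimization*, J. ACM, 62 (2015), article 4.

[5] D. Chmielewski and V. Manousiouthakis, *On constrained infinite-time linear quadratic optimal control*, Systems Control Lett., 29 (1996), pp. 121–129.

[6] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

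[7] A. Del Pia and A. Khajavirad, *Treewidth and the complexity of box-constrained quadratic programs*, preprint, arXiv:2609.35595, 2026.

[8] S. Fattahi and A. Gómez, *Probabilistically exact convexification of mixed-integer quadratic optimization with indicators*, preprint, arXiv:2611.15492, 2026.

[9] K. Khanin and K. Zhang, *Hyperbolicity of minimizers and regularity of viscosity solutions for a random Hamilton–Jacobi equation*, Comm. Math. Phys., 355 (2017), pp. 803–837.

[10] R. Mitze and M. Mönnigmann, *A dynamic programming approach to solving constrained linear-quadratic optimal control problems*, Automatica, 120 (2020); arXiv:1910.11231.

[11] M. Mönnigmann, *On the structure of the set of active sets in constrained linear quadratic regulation*, Automatica, 106 (2019), pp. 61–69.

[12] S. Na and M. Anitescu, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. Optim., 30 (2020), pp. 1527–1554.

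[13] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals. Part I*, J. Symbolic Comput., 13 (1992), pp. 255–299.

[14] H. Röglin and S.-H. Teng, *Smoothed analysis of multiobjective optimization*, in Proceedings of the 50th IEEE Symposium on Foundations of Computer Science, 2009, pp. 681–690.

[15] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

[16] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156–1183.

[17] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[18] R. Verschueren, M. Zanon, R. Quirynen, and M. Diehl, *A sparsity preserving convexification procedure for indefinite quadratic programs arising in direct optimal control*, SIAM J. Optim., 27 (2017), pp. 2085–2109.
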